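# Least-Squares Polyline Fitting with Two Joints in Almost Linear Time, and Faster $L_1$ Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact fitting of $n$ planar points, sorted by $x$-coordinate, by a continuous piecewise-linear function whose joints may lie anywhere. We show that an optimal weighted least-squares fit with two joints can be computed in $O(n\alpha(n))$ expected time on a real RAM, whereas the classical method takes quadratic time. With three joints, the weighted problem is 3SUM-hard. For the $L_1$ criterion and unweighted points with no three collinear, we obtain expected time $\tilde O(n^{4/3})$ for two joints and $\tilde O(n^{6/5})$ for one joint. The latter improves the $\tilde O(n^{4/3})$ bound of Aronov, Asano, Katoh, Mehlhorn and Tokuyama, and drops to $O(n^{1+\epsilon})$ if the planar $k$-set conjecture holds.

## 1 Introduction

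A trend that changes once or twice is naturally described by a polyline with one or two joints. Statisticians call these models two-phase and three-phase regression. If the abscissae of the joints are known, the best fit is an ordinary regression problem. If they must be found as well, the problem is no longer convex.

When the largest vertical error is to be minimized, any number of joints can be handled in $O(n\log n)$ time [10]. Much less is known for the *min-sum* criteria, which add up the absolute errors ($L_1$) or their squares ($L_2$). The classical exact method, due to Hudson [12], tries every placement of the joints among the data abscissae. With prefix sums, it solves the $L_2$ problem for a fixed number $k$ of joints in $O(n^k)$ time. Dynamic programs over piecewise-quadratic functions [9, 21] work well in practice when the joints are confined to a grid, but have no subquadratic worst-case guarantee. Narula and Dey [19] recently treated one joint shared by several signals.

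The closest earlier work is that of Aronov, Asano, Katoh, Mehlhorn and Tokuyama [3]. They solve the 1-joint problem in $O(n)$ time for $L_2$. For $L_1$ they point out the difficulty of extending the linear-time line-fitting algorithm of Imai *et al.* [13], and they reach $\tilde O(n^{4/3})$ time by range searching. Here $\tilde O$ hides powers of $\log n$. For two joints their exact algorithm solves $\Theta(n^2)$ convex programs. We know of no later improvement of these bounds.

In this paper, we show that a second joint costs almost nothing under $L_2$, and we lower both $L_1$ exponents. In the table, $\alpha$ is the inverse Ackermann function.

| Problem | Previous | This paper |
|---|---|---|
| $L_1$, one joint | $\tilde O(n^{4/3})$ | $\tilde O(n^{6/5})$ |
| $L_1$, two joints | $\Theta(n^2)$ linear programs | $\tilde O(n^{4/3})$ |
| weighted $L_2$, two joints | $O(n^2)$ | $O(n\alpha(n))$ |

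The algorithms are exact and randomized, and the times are expected times on a real RAM for sorted input. The $L_1$ results assume that no three points are collinear.

Two further results put these bounds in context. First, weighted $L_2$ fitting with three joints is 3SUM-hard. Thus two is the largest number of joints for which that problem has a near-linear algorithm, unless 3SUM has one. Second, if levels in arrangements of $n$ lines have $O(n^\kappa)$ vertices, then the $L_1$ 1-joint problem takes $\tilde O(n^\kappa)$ time. The $k$-set conjecture of Erdős *et al.* [8] says that every $\kappa>1$ works. Dey [7] proved this for $\kappa=4/3$, and a recent preprint [20] lowers the exponent for halving lines by an unspecified constant. Our exponent $6/5$ needs only Dey's results.

Continuity is usually regarded as the obstacle in polyline fitting, because it couples the links. Both of our algorithms exploit it. Given a target error $c$, we score a polyline by the amount by which it beats $c$, *divided by its change of slope at a joint*. For one joint, the two lines of the best-scoring polyline turn monotonically as the joint moves, and their duals essentially follow levels of an arrangement. For two joints, the best scores form a totally monotone matrix. Sections 3, 4 and 5 are independent of each other.

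## 2 Preliminaries

Let $S=\{p_i=(x_i,y_i)\}$ with $x_1<\dots<x_n$ and $n\ge4$. Put $h_u(x)=\max(x-u,0)$. A *$k$-joint polyline* is a function
$$f(x)=ax+b+\sum_{j=1}^k\beta_jh_{u_j}(x).$$
We call $u_j$ a *joint* and $\beta_j$ its *bend*. A bend may be zero. The error to be minimized is
$$L_1:\ E(f)=\sum_i|y_i-f(x_i)|,\qquad L_2:\ E(f)=\sum_i\omega_i\,(y_i-f(x_i))^2,$$
where the weights $\omega_i$ are positive. For $L_1$ we assume throughout that no three points are collinear. The symbolic perturbation $y_i\mapsto y_i+\varepsilon x_i^2$ is a standard way to enforce this.

Only the values at the $x_i$ matter. At these abscissae, $h_u$ with $u<x_2$ is a linear function plus a multiple of $h_{x_2}$, and $h_u$ with $u>x_{n-1}$ is a multiple of $h_{x_{n-1}}$. Hence we may assume that each joint lies in a *gap* $G_q=[x_q,x_{q+1}]$ with $2\le q\le n-2$.

In linear time, compute a number $\Lambda$ such that $E(f)\le E(0)$ implies $|f(x_i)|<\Lambda$ for all $i$. Call $f$ *bounded* if $|f(x_i)|\le\Lambda$ for all $i$. For $k\le2$, a *class* is the set of bounded polylines with a prescribed gap for each joint and a prescribed weak sign for each bend.

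At the data abscissae, the functions $\beta h_u$ with $\beta\ge0$ and $u\in G_q$ are exactly the nonnegative combinations of $h_{x_q}$ and $h_{x_{q+1}}$. Boundedness needs to be checked only at $x_1$, $x_n$ and the ends of the prescribed gaps. So the value vectors of a class form a polytope of constant complexity and dimension at most six, which we identify with the class. This is the convexity observed in [3].

For $L_2$, prefix sums give $E$ on any class as an explicit quadratic function in $O(1)$ time.

For $L_1$ we use range searching. A query returns the number and the coordinate sums of the points in a possibly degenerate triangle. For $m$ points, queries take $\tilde O(\sqrt m)$ time after $\tilde O(m)$ preprocessing [16], or $\tilde O(m^{1/3})$ time after $\tilde O(m^{4/3})$ preprocessing [17]. The next lemma is a sampling version of prune-and-search [18].

**Lemma 2.1** *Let $Q\subseteq S$ be stored with query time $\tau$. Let $P$ be a polytope of constant complexity contained in a class, let $F_0$ and $d$ be given affine functions on $P$, and put*
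$$F(f)=F_0(f)+\sum_{p_i\in Q}|y_i-f(x_i)|.$$
*Suppose that $d\ge0$, $d\not\equiv0$, and $F\ge0$ wherever $d=0$. Then $F/d$ has a minimum on $\{d>0\}$, and a minimizer can be found in $\tilde O(\tau)$ expected time.*

**Proof:** The hyperplanes $H_i:\ f(x_i)=y_i$ cut $P$ into cells on which $F$ is affine. Write a point of a cell as a convex combination of its vertices. Vertices with $d=0$ contribute nonnegatively to $F$, so some vertex with $d>0$ is at least as good as the point. Hence the minimum exists.

We proceed by induction on the dimension of $P$. Evaluating $F$ takes $O(1)$ queries, which settles dimension zero.

Maintain a polytope $P'\subseteq P$ with $O(\log n)$ facets that contains all minimizers. The hyperplane $H_i$ crosses $P'$ exactly when $p_i$ is strictly above one, and strictly below another, of the polylines at the vertices of $P'$. So $\tilde O(1)$ queries count the crossing hyperplanes, and a binary search on $x$ draws a random one. If there are none, examine the vertices of $P'$.

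Otherwise, draw a large constant number of them and triangulate their arrangement within $P$. Minimize recursively over each facet of the triangulation on which $d\not\equiv0$. Let $z$ be the best point found and $\mu$ its value. The set $\{F-\mu d<0\}$ of better points is convex and avoids all facets. It is therefore empty or interior to one simplex.

Only $O(1)$ data points lie on the polyline $z$, so $\tilde O(1)$ queries give a constant-size formula for $F$ near $z$. By convexity, this formula either shows that $z$ is optimal or gives a descent direction, which identifies the simplex.

By the $\varepsilon$-net theorem [11], with constant probability at most half of the hyperplanes crossing $P'$ cross this simplex. Replace $P'$ by its intersection with the simplex if this halves the count, and otherwise repeat the round. The expected number of rounds is $O(\log n)$. □

## 3 Fitting a 1-joint polyline

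This section concerns the $L_1$ criterion. We consider nonnegative bends; the other case follows by negating the $y_i$. Let $K(q)$ be the class with its joint in $G_q$, and let $z(q)$ be its least error. Let $z_0$ be the error of the best line. Our main task is to find, for a given $c\le z_0$, all $q$ with $z(q)<c$.

### 3.1 Guide polylines

Every bend in $K(q)$ is at most $B=4\Lambda/\min_i(x_{i+1}-x_i)$. For $u\in[x_2,x_{n-1}]$, write a polyline with joint $u$ and bend $\beta\in(0,B]$ as $f=(h_u+ax+b)/\gamma$, where $\gamma=1/\beta\ge1/B$. This is the usual substitution of fractional programming [5]. It gives
$$\frac{E(f)-c}{\beta}=\Phi_u(\gamma,a,b):=\sum_i|\gamma y_i-ax_i-b-h_u(x_i)|-c\gamma. \tag{1}$$

The function $\Phi_u$ is convex and piecewise linear. It is bounded below, because $\Phi_u\ge\gamma(z_0-c)-\sum_ih_u(x_i)$. It therefore has a lexicographically smallest minimizer $(\gamma,a,b)$. We call the corresponding polyline the *guide* $f_u$, and denote the lines of its left and right links by $\ell_u$ and $r_u$.

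**Lemma 3.1** *Let $u<u'$. The slopes of $\ell_{u'}$ and $r_{u'}$ are at least those of $\ell_u$ and $r_u$, respectively. Moreover, $\ell_{u'}\ge\ell_u$ on $[u',\infty)$, and $r_{u'}\le r_u$ on $(-\infty,u]$.*

**Proof:** Write (1) as a linear program with one extra variable and two constraints for each absolute value. Only the right-hand side depends on $u$, and it does so affinely within a gap. Thus each gap is covered by finitely many closed intervals, on each of which one basis is lexicographically optimal. The assertion is transitive, so we may assume that $u$ and $u'$ lie in one such interval, contained in $G_q$.

A basis consists of $n+3$ tight constraints, including at least one for each extra variable. Hence the guides on this interval either pass through three fixed data points, or have bend $B$ and pass through two. Call $p_i$ a left point if $i\le q$, and a right point otherwise. Three fixed points on one side would be collinear, so this does not occur. With $\beta,\beta'$ the bends of $f_u,f_{u'}$, we have
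$$(r_{u'}-r_u)-(\ell_{u'}-\ell_u)=\beta'(x-u')-\beta(x-u). \tag{2}$$

Suppose that two fixed points are left points. Then $\ell_{u'}=\ell_u$. Either $\beta'=\beta=B$, or (2) vanishes at some $x_j\ge u'$, which forces $\beta'>\beta$. In both cases $r_{u'}-r_u$ has nonnegative slope and is negative at $u$, as required. The case of two right points is symmetric.

In the remaining case, $\beta=\beta'=B$, and there are fixed points with abscissae $x_i\le u$ and $x_j\ge u'$. By (2), the function $\ell_{u'}-\ell_u$ exceeds $r_{u'}-r_u$ by a positive constant. The former vanishes at $x_i$ and the latter at $x_j$. Their common slope is therefore positive, and the assertion follows. □

Let $N(\ell)$ be the number of points of the whole set $S$ strictly below the line $\ell$.

**Lemma 3.2** *If $u<u'$ and $[u,u']$ contains $t$ data abscissae, then*
$$N(\ell_{u'})\ge N(\ell_u)-2t-2\qquad\text{and}\qquad N(r_u)\ge N(r_{u'})-2t-2.$$

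**Proof:** Since $|\rho|=\max_{0\le\theta\le1}(1-2\theta)\rho$, linear programming duality gives
$$\min\Phi_u=\max_{\theta\in\Theta}\Big[C(\theta)+\sum_i(2\theta_i-1)h_u(x_i)\Big].$$
Here $C(\theta)=\big(\sum_i(1-2\theta_i)y_i-c\big)/B$, and $\Theta\subseteq[0,1]^n$ is defined by
$$\sum_i(1-2\theta_i)=\sum_i(1-2\theta_i)x_i=0,\qquad C(\theta)\ge0.$$
Neither $C$ nor $\Theta$ depends on $u$. By complementary slackness, an optimal $\theta$ has $\theta_i=1$ for points strictly below $f_u$, and $\theta_i=0$ for points strictly above it.

The two equations allow us to replace $h_u(x)$ by $\bar h_u(x)=\max(u-x,0)$. Let $\theta$ and $\theta'$ be optimal for $u$ and $u'$. Adding their optimality inequalities yields
$$\sum_i(\theta_i'-\theta_i)\,\frac{\bar h_{u'}(x_i)-\bar h_u(x_i)}{u'-u}\ge0.$$
The fraction equals $1$ for $x_i<u$, equals $0$ for $x_i>u'$, and lies in $[0,1]$ otherwise. Hence $\sum_{x_i<u}\theta_i'\ge\sum_{x_i<u}\theta_i-t$.

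At most two points lie on $\ell_{u'}$. So, in passing from $\ell_u$ to $\ell_{u'}$, the count among the points with $x_i<u$ falls by at most $t+2$. The count among those with $x_i\in[u,u']$ falls by at most $t$. The count among those with $x_i>u'$ does not fall, by Lemma 3.1. This proves the first inequality. The second follows in the same way, using $h_u$ itself. □

### 3.2 Windows in the dual arrangement

Map $p_i$ to the line $Y=y_i-x_iX$, and the line $y=Xx+Y$ to the point $(X,Y)$. The dual arrangement is simple, and $N(\ell)$ counts the dual lines strictly below the dual of $\ell$. The *level* $\mathcal L_k(X)$ is the $k$th lowest value of the dual lines at $X$. We set $\mathcal L_k=-\infty$ for $k<1$ and $\mathcal L_k=+\infty$ for $k>n$.

We use Dey's theorem in the following form: in a simple arrangement of $n$ lines, any $j$ consecutive levels have $O(n^{4/3}j^{2/3})$ vertices in total [7]; see also [2]. Let $\kappa\ge1$ be any constant such that a single level always has $O(n^\kappa)$ vertices.

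**Lemma 3.3** *Let $X_0\le\dots\le X_r$ with $r\le n$, and let $k_1,\dots,k_r$ be integers with $\sum_s|k_{s+1}-k_s|=O(n)$. Let $m_s$ be the number of lines that meet $\mathcal L_{k_s}$ over $[X_{s-1},X_s]$. Then*
$$\sum_sm_s=O(\min\{nr^{1/4},\,n^\kappa\}).$$

**Proof:** We may clamp each $k_s$ to $[1,n]$. At a loss of $O(r)$ in the sum, discard the slabs of width zero and shrink the others slightly, so that they are disjoint and no vertex lies on a wall.

Between successive slabs with indices $k$ and $k'$, insert $|k'-k|$ nearly vertical lines, rising if $k'>k$ and falling otherwise. Within each slab, every new line lies above or below all old lines. The sum of $k_s$ and the number of new lines below is the same number $k^*$ in every slab. So all the pieces belong to level $k^*$ of one simple arrangement of $O(n)$ lines. This gives the bound $O(n^\kappa)$.

Now let $j=\lceil n/r^{3/4}\rceil$, and consider a line that meets this level in a slab. Either its rank at the left wall is within $j$ of $k^*$, or it passes through at least $j$ vertices of the levels $k^*-j,\dots,k^*+j$ inside the slab. Each vertex lies on two lines. Therefore
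$$\sum_sm_s=O\big(rj+n^{4/3}j^{2/3}/j\big)=O(nr^{1/4}).\qquad\square$$

Let $U=[u,u']\subseteq[x_2,x_{n-1}]$ have data abscissae as endpoints, and let it contain $t\ge2$ data abscissae. Its *left window* is the set of points $(X,Y)$ with
$$\operatorname{slope}(\ell_u)\le X\le\operatorname{slope}(\ell_{u'}),\qquad \mathcal L_{k^-}(X)\le Y\le\mathcal L_{k^+}(X),$$
where $k^-=N(\ell_u)-3t$ and $k^+=N(\ell_{u'})+3t+1$. By Lemmas 3.1 and 3.2, it contains the dual of $\ell_v$ for every $v\in U$.

The *right window* is defined from the slopes of $r_u$ and $r_{u'}$, with $k^-=N(r_{u'})-3t$ and $k^+=N(r_u)+3t+1$. It contains the dual of $r_v$ for every $v\in U$.

Let $Q_U$ consist of the points whose abscissa is in $U$ or whose dual line meets one of the two windows.

**Lemma 3.4** *If $[x_2,x_{n-1}]$ is divided into $r$ such intervals, then $\sum_U|Q_U|=O(\min\{nr^{1/4},n^\kappa\})$.*

**Proof:** The numbers $t$ sum to at most $2n$. A line that meets a window either meets one of its two bounding levels within the slab, or crosses its left wall between them. There are at most $k^+-k^-$ lines of the second kind, and these differences telescope to $O(n)$.

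At successive endpoints, $N(\ell_u)$ falls by at most $3t$, and it always lies in $[0,n]$. Its total variation is therefore $O(n)$. The same holds for $N(r_u)$, and hence for each of the four sequences of bounding indices. Lemma 3.3 now bounds the lines of the first kind. □

### 3.3 Finding the lines that meet a window

We cannot afford to construct the bounding levels. It suffices to probe their convex hulls, following an idea of Matoušek [15].

**Lemma 3.5** *Given a simple arrangement of $m$ lines, a bounded vertical slab and a level $\mathcal L$, the lines that are not strictly above $\mathcal L$ throughout the slab can be reported in $O(m\log^3m)$ time.*

**Proof:** We first note that, for a given slope $s$, a maximizer of $\mathcal L(X)-sX$ over an interval can be found in $O(m\log^2m)$ time. Shear so that $s=0$. Whether the level reaches a given height is decided by sorting the crossings with a horizontal line. The maximum is attained at a wall or a vertex, and slope selection [6] supports a binary search over the vertex heights.

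Let $\hat{\mathcal L}$ be the least concave majorant of $\mathcal L$ on the slab. A subproblem consists of slopes $s>s'$ and points $\mathbf v,\mathbf v'$ of $\mathcal L$ that maximize $\mathcal L(X)-sX$ and $\mathcal L(X)-s'X$ over the slab. Both points lie on $\hat{\mathcal L}$. Initially they lie on the two walls, with $s=+\infty$ and $s'=-\infty$.

Report every line that passes on or below $\mathbf v$ or $\mathbf v'$. Then drop two kinds of lines from the subproblem.

- A line strictly above both points, with slope outside $(s',s)$, is strictly above $\hat{\mathcal L}$ between them. Dropping it does not change the level there.
- A line on or below both points is dropped, and the index of the level is decreased by one. Between the two points this can only lower the level, and it leaves the level unchanged wherever it is above the chord $\mathbf v\mathbf v'$.

If no input slope lies in $(s',s)$, stop: every unreported line is strictly above the level between $\mathbf v$ and $\mathbf v'$.

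Otherwise let $s''$ be the median of the input slopes in $(s',s)$. A maximizer $\mathbf v''$ for $s''$ lies between $\mathbf v$ and $\mathbf v'$. We obtain it as the best of $\mathbf v$, $\mathbf v'$ and a maximizer on the reduced level between them. Recurse on $(\mathbf v,\mathbf v'')$ and $(\mathbf v'',\mathbf v')$ with the retained lines. Lines already dropped would also be dropped in these subproblems.

The recursion has depth $O(\log m)$. A retained line either has slope in $(s',s)$, or is on or below exactly one of $\mathbf v,\mathbf v'$. At each depth, the first happens in at most one subproblem. The second happens in at most two, because a line is on or below $\hat{\mathcal L}$ on an interval. The time bound follows. □

### 3.4 Algorithm for $L_1$ 1-joint fitting

A dual line that misses a window passes entirely above or entirely below it. Hence, for $p_i\notin Q_U$, the residual $y_i-f_v(x_i)$ has the same nonzero sign $s_i$ for all $v\in U$. Put
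$$E_U(f)=\sum_{p_i\in Q_U}|y_i-f(x_i)|+\sum_{p_i\notin Q_U}s_i\,(y_i-f(x_i)).$$
For a polyline with its joint in $U$, the second sum is determined by six numbers: the sums of $s_i$, $s_ix_i$ and $s_iy_i$ on either side of $U$.

**Lemma 3.6** *For $v\in U$, replacing $E$ by $E_U$ in (1) changes neither the minimum nor the guide $f_v$. For $G_q\subseteq U$, we have $z(q)<c$ if and only if $E_U(f)<c$ for some $f\in K(q)$.*

**Proof:** Both objectives are convex in $(\gamma,a,b)$, and they agree near $f_v$. A point that is lexicographically better for the new objective would give better points arbitrarily close to $f_v$, along the connecting segment. This proves the first assertion.

For the second, one direction follows from $E_U\le E$. Conversely, suppose that $E_U(f)<c$ for some $f\in K(q)$ with joint $v$. After a small perturbation, its bend lies in $(0,B]$. The common minimum at $v$ is then negative, so $E(f_v)<c\le E(0)$. Thus $f_v\in K(q)$ and $z(q)<c$. □

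The algorithm halves $[x_2,x_{n-1}]$ recursively at median data abscissae. We intersect each window with the corresponding window of the parent interval. This only tightens $k^-$ and $k^+$, so Lemmas 3.4 and 3.6 remain valid, and the sets $Q_U$ become nested.

At a node $U$ we store the guides at its ends, the lines meeting each window, the number of lines below each window, and the six sums. The root is initialized directly from $S$. A node is split at $v$ as follows.

1. Compute $f_v$ from $E_U$. This is an $L_1$-type linear program in three variables and takes $O(|Q_U|)$ time [18, 22]. The lexicographic rule amounts to an infinitesimal linear term in the objective.
2. Compute $N(\ell_v)$ and $N(r_v)$ from the stored lines and counts. This determines the windows of the children.
3. Find the lines meeting these windows by Lemma 3.5 and its upside-down version. Only stored lines are needed, since the levels within a window are levels of the lines meeting it, with a known shift of index.
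4. For each child, add the points that are no longer needed to its six sums. Their signs are read off from $f_v$.

Splitting takes $\tilde O(|Q_U|)$ time. We stop at $\Theta(r)$ intervals, each with $O(n/r)$ gaps. For each of them, we preprocess $Q_U$ for query time $\tilde O(\sqrt{|Q_U|})$ and test each of its gaps by Lemmas 3.6 and 2.1, with $d\equiv1$. By Lemma 3.4 and the Cauchy–Schwarz inequality, the total expected time is
$$\tilde O\Big(nr^{1/4}+\frac nr\sum_U\sqrt{|Q_U|}\Big)=\tilde O\big(nr^{1/4}+n^{3/2}r^{-3/8}\big).$$
For $r=n^{4/5}$ this is $\tilde O(n^{6/5})$. If we instead recurse down to single gaps, the time is $\tilde O(n^\kappa)$.

To optimize, start with $c=z_0$ and list the gaps with $z(q)<c$. Choose one uniformly at random, compute $z(q)$ by Lemma 2.1, set $c=z(q)$, and repeat until the list is empty. Each round at least halves the list in expectation, so $O(\log n)$ rounds are expected. We have proved the following.

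**Theorem 3.7** *For $n$ points with no three collinear, an $L_1$-optimal 1-joint polyline can be computed in $\tilde O(n^{6/5})$ expected time. If every level of every simple arrangement of $n$ lines has $O(n^\kappa)$ vertices, it can also be computed in $\tilde O(n^\kappa)$ expected time.*

## 4 Fitting a 2-joint polyline

We treat both criteria together. After negating the $y_i$ if necessary, the first bend is nonnegative. The second bend has a prescribed sign $\sigma\in\{+,-\}$.

### 4.1 Exchanging joints

Fix $u_1<u_2<u_3<u_4$. For a polyline with joints at these abscissae, we list its four bends as a vector.

**Lemma 4.1** *Let $\delta$ have bends $(\beta_1,-\beta_2,-\beta_3,\beta_4)$ with $\beta_1,\beta_4\ge0$. Then $\delta=\delta_1+\delta_2$, where $\delta_1(x)\delta_2(x)\ge0$ for all $x$, and where, for some $s,t\ge0$, the bends of $\delta_1$ and $\delta_2$ are*
$$(\beta_1,\,-\beta_2-s,\,t,\,0)\qquad\text{and}\qquad(0,\,s,\,-\beta_3-t,\,\beta_4).$$

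**Proof:** The function $\delta$ is convex on $(-\infty,u_2]$. Choose a linear function $\ell$ as follows.

- If $\delta(u_2)\ge0$, let $\ell=0$.
- If $\delta(u_2)<0$ and $\delta$ has a zero $z<u_2$, let $\ell$ agree with $\delta$ at $z$ and $u_2$.
- Otherwise $\delta$ is negative and convex on this ray, hence nondecreasing on it. Let $\ell$ be the constant $\delta(u_2)$.

In each case $\ell$ lies between $0$ and $\delta$ on $(-\infty,u_2]$. Also $\ell(u_2)=\min(\delta(u_2),0)$, and $\ell\le0$ on $[u_2,\infty)$.

Symmetrically, choose a linear function $r$ that lies between $0$ and $\delta$ on $[u_3,\infty)$, with $r(u_3)=\min(\delta(u_3),0)$ and $r\le0$ on $(-\infty,u_3]$.

Let $\delta_2$ equal $\ell$ on $(-\infty,u_2]$, equal $\delta-r$ on $[u_3,\infty)$, and interpolate linearly in between. Let $\delta_1=\delta-\delta_2$. Then $\delta_1\delta_2\ge0$ on the two rays. At $u_2$ and $u_3$, respectively,
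$$\delta_1=\max(\delta(u_2),0),\ \min(\delta(u_3),0);\qquad \delta_2=\min(\delta(u_2),0),\ \max(\delta(u_3),0).$$
If $\delta(u_2)$ and $\delta(u_3)$ have the same weak sign, both functions have that sign on $[u_2,u_3]$. Otherwise one of them vanishes there. So $\delta_1\delta_2\ge0$ everywhere.

Since $\delta_2(u_3)\ge0\ge\ell(u_3)$, the bend $s$ of $\delta_2$ at $u_2$ is nonnegative. Since $\delta_1(u_2)\ge0\ge r(u_2)$, so is the bend $t$ of $\delta_1$ at $u_3$. The remaining bends follow from $\delta_1+\delta_2=\delta$. □

**Lemma 4.2 (Exchange)** *Let $f$ and $f'$ be 2-joint polylines whose second bends are nonzero and have sign $\sigma$. Suppose that the first bend of $f$ is nonnegative and that of $f'$ is positive. Suppose also that their joints are, respectively,*
$$(u_1,u_4)\text{ and }(u_2,u_3)\ \text{ if }\sigma=+,\qquad (u_1,u_3)\text{ and }(u_2,u_4)\ \text{ if }\sigma=-.$$
*Then there are 2-joint polylines $g,g'$ and numbers $\lambda,\mu\in(0,1)$ with the following properties.*

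1. *$g$ has the first joint of $f$ and the second joint of $f'$, while $g'$ has the first joint of $f'$ and the second joint of $f$. Their first bends are nonnegative, and their second bends are nonzero with sign $\sigma$.*
2. *Both $g$ and $g'$ lie pointwise between $f$ and $f'$.*
3. *$\mu g+(1-\mu)g'=\lambda f+(1-\lambda)f'$.*
4. *$\mu E(g)+(1-\mu)E(g')\le\lambda E(f)+(1-\lambda)E(f')$.*

**Proof:** For either sign, $\delta=f-f'$ has bends $(\beta_1,-\beta_2,-\beta_3,\beta_4)$ with $\beta_1\ge0$ and $\beta_2,\beta_3,\beta_4>0$. Apply Lemma 4.1, and put
$$\varphi(\xi,\zeta)=f'+\xi\delta_1+\zeta\delta_2\qquad\text{for }(\xi,\zeta)\in[0,1]^2.$$
Because $\delta_1\delta_2\ge0$, all these functions lie between $\varphi(0,0)=f'$ and $\varphi(1,1)=f$.

If $\sigma=+$, then $f'$ has bends $(0,\beta_2,\beta_3,0)$. Take
$$\xi=\frac{\beta_2}{\beta_2+s},\quad \zeta=\frac{\beta_3}{\beta_3+t},\qquad g=\varphi(\xi,0),\quad g'=\varphi(0,\zeta).$$
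The bends of $g$ and $g'$ are $(\xi\beta_1,0,\beta_3+\xi t,0)$ and $(0,\beta_2+\zeta s,0,\zeta\beta_4)$.

If $\sigma=-$, then $f'$ has bends $(0,\beta_2,0,-\beta_4)$. Take
$$\rho=\frac{t}{\beta_3+t}<1,\quad \xi=\frac{\beta_2}{\beta_2+(1-\rho)s},\qquad g=\varphi(\xi,\rho\xi),\quad g'=\varphi(0,1).$$
The bends of $g$ and $g'$ are $(\xi\beta_1,0,0,-(1-\rho\xi)\beta_4)$ and $(0,\beta_2+s,-\beta_3-t,0)$.

This gives properties 1 and 2. In both cases the parameter of $g$ lies strictly below the diagonal of the square, and that of $g'$ lies on its left side, strictly above the diagonal. The segment between them crosses the diagonal at an interior point $(\lambda,\lambda)$, which gives property 3.

Finally, the error at $p_i$ is a convex function of the fitted value. Between $f(x_i)$ and $f'(x_i)$, it is at most the affine function that agrees with it at these two values. Properties 2 and 3 therefore give property 4 term by term. □

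### 4.2 A totally monotone matrix

Let $K(i,j)$ be the class with joints in $G_i$ and $G_j$ and with the chosen signs. Let $z(i,j)$ be its least error. Let $z_1$ be the optimal 1-joint error. Fix a threshold $c$, with $c\le z_1$ for $L_1$ and $c<z_1$ for $L_2$.

Suppose that $j\ge i+2$. Each link then spans at least two fixed data abscissae, so the absolute value $d(f)$ of the second bend is a linear function on $K(i,j)$. Define
$$M(i,j)=\max\Big\{\frac{c-E(f)}{d(f)}\ :\ f\in K(i,j),\ d(f)>0\Big\}.$$

If $d(f)=0$, then $E(f)\ge z_1$. For $L_1$, the maximum therefore exists by Lemma 2.1. For $L_2$ it exists by compactness, since the ratio tends to $-\infty$ as $d(f)\to0$. In both cases,
$$z(i,j)<c\iff M(i,j)>0. \tag{3}$$

**Lemma 4.3** *Let $i<i'$ and $i'+2\le j<j'$. Put $(a,b)=(j,j')$ if $\sigma=+$, and $(a,b)=(j',j)$ if $\sigma=-$. Then*
$$M(i',a)>M(i,a)\quad\Longrightarrow\quad M(i',b)>M(i,b).$$

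**Proof:** Let $f'$ attain $M(i',a)$, and let $f$ attain $M(i,b)$. By hypothesis, $f'\notin K(i,a)$. So the first bend of $f'$ is positive, and its first joint is strictly to the right of that of $f$.

If the second joints coincide, then $f'\in K(i',b)$ and $f\in K(i,a)$. Hence $M(i',b)\ge M(i',a)>M(i,a)\ge M(i,b)$.

Otherwise Lemma 4.2 applies. By properties 1 and 2, it gives $g\in K(i,a)$ and $g'\in K(i',b)$. Comparing bends at the two second joints in property 3, we obtain
$$A:=\mu\,d(g)=(1-\lambda)\,d(f')>0,\qquad A':=(1-\mu)\,d(g')=\lambda\,d(f)>0.$$
Property 4 now yields
$$\begin{aligned}A\,M(i,a)+A'M(i',b)&\ge\mu(c-E(g))+(1-\mu)(c-E(g'))\\&\ge(1-\lambda)(c-E(f'))+\lambda(c-E(f))\\&=A\,M(i',a)+A'M(i,b).\end{aligned}$$
Thus $A'\big(M(i',b)-M(i,b)\big)\ge A\big(M(i',a)-M(i,a)\big)>0$. □

Regard $j$ as the row and $i$ as the column, and reverse the order of the rows if $\sigma=-$. The defined entries of each row form a prefix, and the prefix lengths are monotone. Such a partial matrix is called a *staircase matrix*.

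By Lemma 4.3, it is *totally monotone*: if the right one of two columns is strictly larger in some row, it is strictly larger in every later row where both are defined. Submatrices inherit both properties.

Klawe and Kleitman [14], extending [1], showed that the leftmost row maxima of a totally monotone staircase matrix with $m$ rows and columns in total can be found in $O(m\alpha(m))$ time and comparisons of entries.

### 4.3 Algorithm for 2-joint fitting

An *elementary step* either minimizes $E$ over a class or compares entries of $M$ with each other or with zero.

For $L_2$, a step takes $O(1)$ time. Indeed, the minimization is a convex quadratic program of constant size. A comparison is a semialgebraic condition of constant size, so it reduces to $O(1)$ polynomial sign tests. For $L_1$, a step takes $\tilde O(n^{1/3})$ expected time after $\tilde O(n^{4/3})$ preprocessing, by Lemma 2.1.

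Throughout, $c$ is the error of the best polyline found so far. We first compute $z_1$ in $O(n)$ steps, and stop if $z_1=0$.

For $L_2$ we must start strictly below $z_1$. The residual vector of the best 1-joint polyline is nonzero, and is orthogonal to $1$ and $x$ in the weighted inner product. The functions $1,x,h_{x_2},\dots,h_{x_{n-1}}$ form a basis on the data, so some $h_{x_j}$ is not orthogonal to the residual. Suffix sums find such a $j$ in linear time. Adding the best multiple of $h_{x_j}$ lowers the error.

Next, we solve the $O(n)$ classes with $j\in\{i,i+1\}$ directly.

For the other classes we use random thresholds, a standard device in geometric optimization (see [4]). For each of the four sign patterns, maintain sets $I$ and $J$ of gaps, initially all of them. The invariant is that every pair with $j\ge i+2$ and $z(i,j)<c$ lies in $I\times J$. While both sets are nonempty, perform a round. If $|J|\ge|I|$, the round is as follows.

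1. Choose $j_0\in J$ uniformly at random. Compute $z(i,j_0)$ for all $i\in I$ with $i\le j_0-2$, and update $c$.
2. With this $c$, find the row maxima of $M$ restricted to columns $I$ and rows $J$. Delete from $J$ every row with no positive entry.

If $|I|>|J|$, perform the same round on the mirror image of the instance. That is, reverse the $x$-axis, and negate the $y_i$ if this is needed to make the first bend nonnegative. The roles of $I$ and $J$ are then exchanged.

By (3), the invariant is preserved. A row survives only if its best error is strictly smaller than that of row $j_0$, so at most half of the rows survive in expectation. A round with $m=|I|+|J|$ thus takes $O(m\alpha(m))$ steps and reduces $m$ to at most $3m/4$ in expectation. The expected total is $O(n\alpha(n))$ steps. When $I$ or $J$ is empty, no class with this sign pattern improves on $c$. This proves our main result.

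**Theorem 4.4** *For $n$ points sorted by $x$-coordinate, with arbitrary positive weights, an $L_2$-optimal 2-joint polyline can be computed in $O(n\alpha(n))$ expected time. For $n$ unweighted points with no three collinear, an $L_1$-optimal 2-joint polyline can be computed in $\tilde O(n^{4/3})$ expected time.*

## 5 Fitting a 3-joint polyline

We use the following form of 3SUM. Given sets $A_1,A_2,A_3$ of $n$ integers in $[-V,V]$, decide whether $a_1-a_2+a_3=0$ for some $a_j\in A_j$.

**Theorem 5.1** *3SUM reduces in $O(n\log n)$ time to weighted $L_2$ fitting of a 3-joint polyline to $O(n)$ points. The coordinates and weights have $O(\log(nV))$ bits, and all but six of the weights equal $1$.*

**Proof:** We may assume that $n$ is large. Put $\eta=(nV)^{-5}$, $v_j=j+\frac12$ for $j=1,2,3$, and $f_0=h_{v_1}+h_{v_2}+h_{v_3}$.

Place *anchors* on the graph of $f_0$ at all multiples of $1/10$ in $[0,5]$ other than the $v_j$. The six anchors with integer abscissae are *pins* and have weight $\eta^{-2}$.

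For each $j$ and each $a\in A_j$, add three points with abscissae $v_j+\eta^2(a+s/8)$ for $s=-1,0,1$. Displace them vertically from $f_0$ by $\eta$, $-2\eta$ and $\eta$, respectively.

Let $f$ have joints $u_1\le u_2\le u_3$ and bends $\beta_j$. Expanding the squares gives
$$E(f)=C+\sum_i\omega_i\big(f(x_i)-f_0(x_i)\big)^2-2\eta\sum_{j=1}^3\beta_jT(u_j). \tag{4}$$
Here $C$ does not depend on $f$ and is computable in linear time, and
$$T(u)=\sum_{j}\sum_{a\in A_j}\max\big(0,\ \eta^2/8-|u-v_j-\eta^2a|\big)$$
is a sum of tents with disjoint supports. We claim that the 3SUM instance has a solution exactly when the optimal error is less than $C-\frac58\eta^3$.

Let $D_m(f)=f(m-1)-2f(m)+f(m+1)$ and $\nu=D_1-D_2+D_3-D_4$. The functional $\nu$ depends only on the values at the pins. If $u_j\in[j,j+1]$ for each $j$, direct calculation gives
$$\nu(f)=-2\big[\beta_1(u_1-v_1)-\beta_2(u_2-v_2)+\beta_3(u_3-v_3)\big]. \tag{5}$$
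The five functions $1,x,h_{v_1},h_{v_2},h_{v_3}$ are independent on the six pins. By (5), they span the kernel of $\nu$ there.

Suppose that $a_1-a_2+a_3=0$. Set $u_j=v_j+\eta^2a_j$ and $f_1=\sum_jh_{u_j}$. By (5), $f_1-f_0$ agrees at the pins with a combination of those five functions, with coefficients $O(\eta^2V)$. Subtract from $f_1$ the same combination with each $h_{v_j}$ replaced by $h_{u_j}$.

The resulting polyline has joints $u_j$ and bends $1+o(1)$. It differs from $f_0$ by $O(\eta^4V^2)$ at the pins, and by $O(\eta^2V)$ on $[0,5]$. The middle term of (4) is thus $o(\eta^3)$, and the error is $C-(\frac34+o(1))\eta^3$.

Now suppose that there is no solution, and let $f$ be optimal. Since $E(f)\le E(f_0)=O(n\eta^2)$, it is within $O(\sqrt n\,\eta)$ of $f_0$ at every anchor. So it is not linear on any of the three intervals $[v_j-0.1,\,v_j+0.2]$, and it has exactly one joint in each. Every link then spans two anchors, and hence $\beta_j=1+O(\sqrt n\,\eta)=1+o(1/V)$.

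If $T(u_j)=0$ for some $j$, then (4) is at least $C-(\frac12+o(1))\eta^3$.

Otherwise each $(u_j-v_j)/\eta^2$ is within $1/8$ of some $a_j\in A_j$, and $|a_1-a_2+a_3|\ge1$. By (5), $|\nu(f-f_0)|\ge\eta^2$. The pins then contribute $\Omega(\eta^2)$ to (4), while its last term is $O(\eta^3)$ in absolute value. So $E(f)>C$, and the claim follows. □

## 6 Concluding remarks

The exchange lemma uses only the convexity of the error at each point. It therefore holds for quantile and Huber losses as well, and may be useful for other fitting criteria.

The reduction in Section 5 relies on six heavy points. We do not know whether *unweighted* least-squares fitting with three joints admits a near-linear algorithm. We also do not know whether the windows of Section 3 can be combined with the matrix search of Section 4, which would bring the $L_1$ 2-joint problem below $n^{4/3}$. Finally, it would be interesting to remove the factor $\alpha(n)$ and the randomization from Theorem 4.4.
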